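# Fusing function values and stochastic gradients: nearly tight oracle costs for high-order nonconvex optimization under anisotropic noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tensor-corrected stochastic methods combine function values with noisy gradients in order to cross flat regions of a nonconvex landscape. We study what this must cost. Let $f:\mathbb R^d\to\mathbb R$ be bounded below, with Lipschitz gradient and Lipschitz $p$th derivative, where $p\ge3$ is fixed. A stochastic gradient from a fresh sample costs $1$, and an exact function value costs $\kappa$. In a known basis, the gradient noise in coordinates $k,\dots,d$ has total variance at most $\sigma_k^2$. We find an $\epsilon$-approximate local minimizer of order $p$ at oracle cost
$$\widetilde O\Big(\epsilon^{-(p+1)/p}\max_{k\le d}\;k^{p-1}\min\{\kappa k,\;1+\sigma_k^2/\epsilon^2\}\Big).$$
No randomized algorithm does better by more than logarithmic factors, provided that $\epsilon$ is small, $d$ is at least polylogarithmic in the other parameters, and $\sigma_k$ decays at most polynomially. For coordinate variances of order $k^{-a}$, this gives a transition at $a=p$. Below it, the statistical cost of gradients grows polynomially with $d$, and mixing the two oracles is no better than using the cheaper one. Above it, that cost is dimension-free up to logarithms, and mixing can beat both oracles by a polynomial factor. The results count oracle calls; our algorithm does not run in polynomial time.

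**Keywords:** nonconvex optimization; stochastic gradients; function values; tensor correction; degenerate saddle points; oracle complexity

## 1. Introduction

Training a machine learning model is commonly posed as the stochastic optimization problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_\xi[f(x,\xi)]. \tag{1.1}$$
For smooth nonconvex $f$, stochastic gradient descent finds a point with $\|\nabla f(x)\|\le\epsilon$ from $O(\epsilon^{-4})$ samples [1], which is optimal under bounded variance [2]. A Lipschitz $p$th derivative reduces the count to $\widetilde O(\epsilon^{-3-1/p})$ [3], and sharp lower bounds for exact gradients are now known [4]. With exact gradients, negative curvature can also be ruled out at a price polylogarithmic in $d$ [5]. None of these guarantees excludes a degenerate saddle, where descent first becomes visible at order three or higher.

Modified secant equations seek such information by adding function values to gradient differences [6, 7]. Liu, Yuan and Tang [8] recently brought this idea to stochastic three-term conjugate gradient (CG) methods. Their algorithm, TSTCG, uses one new function value and one mini-batch gradient per iteration, and is designed to respond to third-order geometry in flat regions. Its analysis bounds gradient norms and function gaps, and does not use the tensor term. Two questions are therefore left open. How much does high-order geometry cost when the gradients are noisy? When does it pay to combine them with function values?

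Existing high-order theory mostly assumes that the tensors are supplied. Anandkumar and Ge [9] escape third-order saddles using exact third derivatives. Cartis, Gould and Toint [10] obtain sharp evaluation bounds at every order, and Lucchi and Kohler [11] use subsampled tensors. Tensors can also be approximated by finite differences [12] or secant updates [13]. To our knowledge, no matching bounds were known for high-order local minimization from noisy gradients, with or without function values.

To state our answer, let $\nabla^pf$ be $L$-Lipschitz, let $f(0)-\inf f\le\Delta$, and put
$$r=(\epsilon/L)^{1/p},\qquad N=\frac{\Delta}{\epsilon r}=\Delta L^{1/p}\epsilon^{-(p+1)/p}.$$
In the spirit of [10], we call $x$ an *$\epsilon$-minimizer of order $p$* if
$$\|\nabla f(x)\|\le\epsilon\quad\text{and}\quad f(x+h)\ge f(x)-\epsilon r\quad\text{for all }\|h\|\le r. \tag{1.2}$$
For $p=3$, Taylor's formula shows that such a point has $\nabla^2f(x)\succeq-3Lr^2I$ and that
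$$|\nabla^3f(x)[v]^3|\le16Lr\quad\text{for every unit }v\text{ with }|\nabla^2f(x)[v]^2|\le Lr^2. \tag{1.3}$$
This is the type of third-order condition used in [11].

A stochastic gradient from a fresh sample costs $1$, and an exact value costs $\kappa\in(0,\infty]$. The case $\kappa=\infty$ means that values are unavailable. Let $\sigma_k^2$ be a known bound on the total noise variance in coordinates $k,\dots,d$. The usual bounded variance assumption is the case $\sigma_k\equiv\sigma$. Define
$$B_k=k^{p-1}\min\Big\{\kappa k,\;1+\frac{\sigma_k^2}{\epsilon^2}\Big\},\qquad B=\max_{1\le k\le d}B_k. \tag{1.4}$$
For fixed $p\ge3$, and under Assumptions 1 and 2 below, our contributions are as follows.

- We give an algorithm of oracle cost $\widetilde O((1+N)B)$ (Theorem 1). It reads each part of a derivative tensor through the least noisy gradient components available. It needs only second moments, and the noise may depend on the query point.
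- We prove the lower bound $\Omega(NB_k)$ for all randomized algorithms, for small $\epsilon$ and every $k\le d$ above a polylogarithmic threshold (Theorem 2). It holds for additive Gaussian noise. If $\sigma_k$ decays at most polynomially and $d$ exceeds the threshold, the minimax cost is therefore $\widetilde\Theta(NB)$.
- In that range, under bounded variance, the cost at order three is $\widetilde\Theta(Nd^2\min\{\kappa d,1+\sigma^2/\epsilon^2\})$. No fusion of values and gradients beats the better pure strategy by more than logarithmic factors.
- For coordinate variances of order $k^{-a}$, fusion can give a polynomial gain exactly when $a>p$. In one third-order example, the cost is $\widetilde\Theta(\epsilon^{-7/3})$, against $\widetilde\Theta(\epsilon^{-17/6})$ for values alone and $\widetilde\Theta(\epsilon^{-10/3})$ for gradients alone.

The lower bound hides descent directions in spiked tensors [14]. The closest work concerns adaptive queries to a single spiked matrix [15, 16], and the recent determination of the number of exact vector contractions needed for tensor PCA [17]. We borrow from these papers the orthogonalization of adaptive measurements. We need a bound that charges exact and noisy measurements on a common scale, and we prove one. We then apply it to about $N$ tensors in succession, following the chain principle of [18, 2], but with all the tensors in the same variables.

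Section 2 describes the algorithm and Section 3 analyzes it. Section 4 proves the lower bound and compares the oracles. Section 5 concludes.

## 2. The proposed algorithmic framework

Throughout, $C$ and $c$ are positive constants that depend only on $p$, unless stated otherwise. The norm of a tensor is its multilinear operator norm. In Sections 2 and 3 we replace $f(x)$ by $f(rx)/(\epsilon r)$, so that $L=r=\epsilon=1$ and $\Delta=N$. The symbol $\sigma_k$ then stands for the original $\sigma_k/\epsilon$.

The design rests on symmetry. The number $\nabla^3f[a,b,b']$ can be measured by perturbing $x$ along $b,b'$ and reading the gradient along $a$. The roles of the three vectors can be exchanged, so it is enough that one of them is a direction of low noise. Symmetry is used in a related way in sparse Hessian estimation [19]. Given a subspace $U$, we find a quiet subspace $V\subset U$ of proportional dimension. We estimate the part of the tensor having an argument in $V$, and then continue on $U\cap V^\perp$. When function values become cheaper than gradients, they finish the job.

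The algorithm maintains a polynomial model $m$ of degree at most $p$, with error
$$\operatorname{err}_x(m)=\max_{1\le j\le p}\|\nabla^j(f-m)(x)\|.$$
Suppose that $\operatorname{err}_x(m)\le A$, where $A\ge1$, and let $\varphi=(f-m)/A$. For a subspace $U$ of dimension $k$, set
$$\hat k=\lceil k/4\rceil,\qquad S^2=1+\sigma_{\hat k}^2,\qquad U^\circ=\{v\in U:\ v_i=0\text{ for }i<\hat k\}.$$
Then $\dim U^\circ>3k/4$. Write $g(x,\xi)$ for the stochastic gradient and $P_U$ for orthogonal projection. A *probe* of radius $\tau$ is a pair $(\zeta,G)$, where $\zeta$ is standard Gaussian on $U$ and
$$v=\tau\zeta/\sqrt k,\qquad G=A^{-1}P_{U^\circ}\big(g(x+v,\xi)-\nabla m(x+v)\big).$$
For unit vectors $a\in U^\circ$, $b\in U$ and $1\le j\le p$, let
$$Z_j(a,b)=(\sqrt k/\tau)^{j-1}\,\langle G,a\rangle\,\mathrm{He}_{j-1}(\langle\zeta,b\rangle),$$
where $\mathrm{He}_i$ is the probabilists' Hermite polynomial. Gaussian integration by parts, as in Gaussian smoothing [20], gives
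$$\mathbb E Z_j(a,b)=\mathbb E\,\nabla^j\varphi(x+v)[a,b^{j-1}]. \tag{2.1}$$
We estimate these means by medians of block averages over a net [21].

The recursion produces subspaces $\mathbb R^d=U_0\supset U_1\supset\cdots\supset\{0\}$, with $U_i=V_i\oplus U_{i+1}$. Write $h_i=P_{U_i}h$. Every symmetric $j$-linear form satisfies
$$T[h]^j=\sum_i\sum_{l=0}^{j-1}T\big[h_i-h_{i+1},\,h_i^{\,l},\,h_{i+1}^{\,j-1-l}\big]. \tag{2.2}$$
The $i$th term involves only the restriction of $T$ to $V_i\times U_i^{j-1}$.

**Algorithm 1** Peel$(x,m,A,\theta)$

**Input:** A model with $\operatorname{err}_x(m)\le A$, a factor $\theta\in(0,1)$, and large constants $C_1,C_2$.

1. Set $J=\lceil3\log(2d)\rceil$, $\tau=\theta/(C_2J)$ and $U=\mathbb R^d$.
2. If $\kappa\hat k\le S^2$, set $V=U$. Interpolate $\binom{k+p}{p}$ exact values of $\varphi$ on a small simplex lattice at $x$ in $x+U$. Let $\widehat T_j$ be the $j$th derivative of the interpolant at $x$, and go to Step 6.
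3. Set $M=\lceil C_1(k+\log(1/\tau))\rceil$ and $n=\lceil C_1\tau^{-3p-2}k^{p-2}S^2\rceil$.
4. Draw $Mn$ probes, and let $\widehat\Sigma$ be the average of $GG^\top$, acting on $U^\circ$. Let $V$ be spanned by eigenvectors for its $\lceil\frac12\dim U^\circ\rceil$ smallest eigenvalues.
5. Draw $M$ new blocks of $n$ probes. For $a,b$ in nets of small constant mesh on the unit spheres of $V,U$, compute the median of the block averages of $Z_j(a,b)$. Choose $\widehat T_j$ on $V\times U^{j-1}$, symmetric in its last $j-1$ arguments, to minimize the largest deviation of $\widehat T_j[a,b^{j-1}]$ from these medians.
6. Replace $U$ by $U\cap V^\perp$. If $U\ne\{0\}$, return to Step 2.

**Output:** $m^+(x+h)=m(x+h)+A\sum_{j=1}^pq_j(h)/j!$, where $q_j$ is the right side of (2.2) with the estimates $\widehat T_j$ in place of $T$.

To raise the confidence to $1-\delta$, the routine Refine$(x,m,A,\theta)$ runs Peel$(x,m,A,\theta/3)$ independently $\lceil C\log(1/\delta)\rceil$ times. It returns an output whose derivatives at $x$, of orders $1$ to $p$, are within $2\theta A/3$ of those of more than half of the outputs. If there is none, it returns any output.

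The outer iteration is a regularized tensor step [22, 10] with fixed parameters and no line search.

**Algorithm 2** Fused tensor method

**Input:** $b_0=1/(p+1)$, $\theta_0=b_0^{p+1}/336$, a large constant $C_3$, and a bound $A_0\ge\operatorname{err}_0(0)$.

1. Set $x_0=0$, $m=0$ and $A=A_0$.
2. While $A>C_3$, set $m\leftarrow$ Refine$(0,m,A,1/2)$ and $A\leftarrow A/2$.
3. For $t=0,1,\dots,\lceil48N/b_0^{p+1}\rceil$:
   - set $m\leftarrow$ Refine$(x_t,m,C_3,\theta_0/C_3)$;
   - let $s_t$ minimize $m(x_t+s)+\frac1{12}\|s\|^{p+1}$ over $\|s\|\le2$;
   - set $x_{t+1}=x_t+s_t$, and leave the loop if $\|s_t\|<b_0$.

**Output:** The last iterate.

## 3. Convergence

We state the assumptions in the original units. All constants in them are known to the algorithm.

**Assumption 1.** *The function $f$ is $p$ times continuously differentiable, where $p\ge3$. The derivative $\nabla^pf$ is $L$-Lipschitz, $\nabla f$ is $L_1$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

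**Assumption 2.** *Each gradient call uses a fresh independent sample, and $\mathbb E\,g(x,\xi)=\nabla f(x)$. There are $\sigma_1\ge\dots\ge\sigma_d\ge0$ such that*
$$\mathbb E\sum_{i=k}^d\big(g_i(x,\xi)-\partial_if(x)\big)^2\le\sigma_k^2\qquad\text{for all }x\text{ and }k.$$

**Remark 1.** With $\sigma_k\equiv\sigma$, Assumption 2 is the bounded variance condition of [8], and the basis plays no role. A mini-batch gradient can be treated as one call with a smaller variance.

The notation $\widetilde O$, $\widetilde\Theta$ hides powers of
$$\ell=\log\big(2+d+N+(\sigma_1+L_1r)/\epsilon\big).$$

We return to the normalized units. The derivatives of $\varphi$ at $x$ of orders $1$ to $p$ have norm at most $1$, and $\nabla^p\varphi$ is $1$-Lipschitz. Taylor's formula gives
$$\|\nabla^j\varphi(x+v)-\nabla^j\varphi(x)\|\le C\|v\|(1+\|v\|)^{p-1},\qquad1\le j\le p. \tag{3.1}$$
By Assumption 2 and the definition of $U^\circ$, it follows that
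$$\mathbb E[\|G\|^2\mid\zeta]\le CS^2(1+\|v\|)^{2p},\qquad\mathbb E\|G\|^2\le CS^2. \tag{3.2}$$

With only second moments, $\widehat\Sigma$ need not approximate the true second moment matrix. It does control the following weaker quantity, which is enough for a median of means. For independent probes $G_1,\dots,G_n$, let
$$|a|_n=\mathbb E\Big(\frac1n\sum_{i=1}^n\langle G_i,a\rangle^2\Big)^{1/2}.$$

**Lemma 1.** *With probability at least $1-\tau$, the subspace chosen in Step 4 satisfies*
$$\sup_{a\in V,\ \|a\|\le1}|a|_n\le\frac{CS}{\tau\sqrt k}. \tag{3.3}$$

*Proof.* Divide the probes into $M$ blocks. Let $\mathbf G_l$ be the matrix whose rows are the vectors $G_i/\sqrt n$ of block $l$, so that $|a|_n=\mathbb E\|\mathbf G_la\|$ for each fixed $a$. By the choice of $V$, every unit $a\in V$ satisfies
$$\frac1M\sum_l\|\mathbf G_la\|\le(a^\top\widehat\Sigma a)^{1/2}\le(3\operatorname{tr}\widehat\Sigma/k)^{1/2}.$$
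The expectation of the right side is at most $CS/\sqrt k$, by (3.2).

For fixed matrices and independent random signs, Maurer's vector contraction inequality [23] gives
$$\mathbb E\sup_{\|a\|\le1}\sum_l\varepsilon_l\|\mathbf G_la\|\le\sqrt2\,\mathbb E\sup_{\|a\|\le1}\sum_{l,i}\varepsilon_{li}(\mathbf G_la)_i .$$
The right side is at most $\sqrt2(\sum_l\|\mathbf G_l\|_F^2)^{1/2}$. Symmetrization and $M\ge k$ now yield
$$\mathbb E\sup_{\|a\|\le1}\Big(|a|_n-\frac1M\sum_l\|\mathbf G_la\|\Big)\le2\sqrt2\Big(\frac{\mathbb E\|G\|^2}{M}\Big)^{1/2}\le\frac{CS}{\sqrt k}.$$
Add the two bounds and apply Markov's inequality. □

**Lemma 2.** *If $A\ge1$ and $\operatorname{err}_x(m)\le A$, then Algorithm 1 returns a model with $\operatorname{err}_x(m^+)\le\theta A$ with probability at least $9/10$. Its cost is at most $C\theta^{-3p-3}J^{3p+4}B$.*

*Proof.* Each pass removes at least $3/8$ of the dimension, so there are at most $J$ passes. We show that each pass gives
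$$\|\widehat T_j-\nabla^j\varphi(x)\|\le C\tau\quad\text{on }V\times U^{j-1},\qquad1\le j\le p, \tag{3.4}$$
with conditional probability at least $1-2\tau$.

In Step 2, interpolation reproduces polynomials of degree $p$. On a lattice of spacing $t$, the error in the $j$th derivative is therefore at most $t^{p+1-j}$ times a constant depending on $k$ and $p$. A sufficiently small spacing gives (3.4).

In Step 5, condition on Step 4 and suppose that (3.3) holds. Fix $a,b,j$ and write $H=\mathrm{He}_{j-1}(\langle\zeta,b\rangle)$. Since $\log(2d)\le1/\tau$, there is a threshold $H_0=C\tau^{-p/2}$ with $\mathbb P(|H|>H_0)\le d^{-2}$. By (3.2) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\|G\|^2H^2\mathbf 1_{\{|H|>H_0\}}\big]\le CS^2/d.$$
Let $\bar Z$ be the average of $n$ independent copies $Z^{(i)}$ of $Z_j(a,b)$. Symmetrizing, and splitting each term according to whether $|H|\le H_0$, we obtain
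$$\mathbb E|\bar Z-\mathbb EZ_j|\le\frac2n\,\mathbb E\Big(\sum_i(Z^{(i)})^2\Big)^{1/2}\le\frac{2(\sqrt k/\tau)^{p-1}}{\sqrt n}\Big(H_0|a|_n+\frac{CS}{\sqrt d}\Big).$$
By (3.3), this is at most $C\tau^{-3p/2}k^{(p-2)/2}S/\sqrt n$, which is at most $\tau/4$ when $C_1$ is large.

Each block average is thus within $\tau$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median is within $\tau$ except with probability $e^{-M/8}$. The nets contain at most $e^{Ck}$ pairs. For large $C_1$, all the medians are therefore accurate with probability at least $1-\tau$.

By (2.1) and (3.1), the means are within $C\tau$ of $\nabla^j\varphi(x)[a,b^{j-1}]$. The true derivative is a candidate in the fit of Step 5. Hence the error $E=\widehat T_j-\nabla^j\varphi(x)$ is at most $C\tau$ on the nets. If the mesh is $\alpha$, polarization gives $\|E\|\le C(\tau+\alpha\|E\|)$. A small constant $\alpha$ gives (3.4).

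With probability at least $1-2J\tau$, identity (2.2) now gives
$$|q_j(h)-\nabla^j\varphi(x)[h]^j|\le CJ\tau\|h\|^j\qquad\text{for all }h\text{ and }j.$$
Polarization and a large choice of $C_2$ prove the accuracy claim.

A pass through Step 2 costs at most $C\kappa\hat k^p=CB_{\hat k}$. Any other pass costs $2Mn\le C\tau^{-3p-3}\hat k^{p-1}S^2=C\tau^{-3p-3}B_{\hat k}$. Summing over the passes proves the cost bound. □

By Hoeffding's inequality, more than half of the runs in Refine are accurate with probability at least $1-\delta$. The triangle inequality then shows that Refine returns a model with error at most $\theta A$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 returns an $\epsilon$-minimizer of order $p$ with probability at least $9/10$. Its oracle cost is at most*
$$C\,(N+\ell)\,B\,\ell^{3p+5}.$$

*Proof.* We use normalized units. Smoothness gives $\|\nabla f(0)\|\le\sqrt{2L_1N}$. For unit $v$, the function $t\mapsto\nabla^2f(tv)[v]^2$ is bounded by $L_1$. On $[-1,1]$ it is within $1$ of its Taylor polynomial of degree $p-2$, whose coefficients are therefore at most $C(1+L_1)$. We may thus take $A_0=C(1+L_1+N)$.

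The algorithm makes at most $C(N+\ell)$ calls to Refine. Choose $\delta$ to be one tenth of the reciprocal of this number. Lemma 2 gives the stated cost. By (3.1), a model with error at most $1$ at $x_t$ has error at most $C_3$ at $x_{t+1}$. Inductively, with probability at least $9/10$, every call receives a valid error bound and succeeds.

On this event, $e=f-m$ satisfies, for $\|h\|\le2$,
$$|e(x_t+h)-e(x_t)|\le7\theta_0+\tfrac1{24}\|h\|^{p+1},\qquad\|\nabla e(x_t+h)\|\le8\theta_0+\tfrac16\|h\|^p.$$
If $\|s_t\|\ge b_0$, comparison with the step $s=0$ gives
$$f(x_{t+1})-f(x_t)\le-\tfrac1{24}\|s_t\|^{p+1}+7\theta_0\le-b_0^{p+1}/48.$$
The total decrease is at most $N$, so the loop ends with $\|s_t\|<b_0$.

This last step is an interior minimizer. Therefore
$$\|\nabla f(x_{t+1})\|\le\tfrac{p+1}{12}b_0^p+8\theta_0+\tfrac16b_0^p\le1.$$
For $\|h\|\le1$, compare $s_t$ with $s_t+h$ and use $(1+b_0)^{p+1}<3$. This gives
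$$f(x_{t+1}+h)-f(x_{t+1})\ge-\tfrac18\|s_t+h\|^{p+1}-\tfrac1{24}b_0^{p+1}-14\theta_0\ge-1.$$
Hence (1.2) holds. □

## 4. Lower bound and comparison of the oracles

Define the *weight* of a run with $Q_0$ value calls and $Q_1$ gradient calls, at level $k$, as
$$Q_0+\gamma_kQ_1,\qquad\gamma_k=\frac{k}{1+\sigma_k^2/\epsilon^2}.$$

**Theorem 2.** *Suppose that $N\ge C$, $L_1\ge C\epsilon/r$ and $C\ell^3\le k\le d$. Consider any randomized algorithm whose runs have weight at most $cNk^p$. There is an instance satisfying Assumptions 1 and 2, with additive Gaussian noise, on which it returns an $\epsilon$-minimizer of order $p$ with probability at most $1/8$. In particular, success probability $2/3$ requires a cost budget of at least $cNB_k$.*

The last statement follows from the first, because the weight is at most $\max\{1/\kappa,\gamma_k\}=k^p/B_k$ times the cost.

### 4.1. Exact and noisy measurements of a spiked tensor

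Let $u$ be uniform on $\{\pm n^{-1/2}\}^n$, and denote its law by $\pi$. Let $Z\in(\mathbb R^n)^{\otimes p}$ have independent standard Gaussian entries. For $\lambda\ge1$, set
$$T=u^{\otimes p}+Z/\beta,\qquad\beta=\lambda\sqrt n. \tag{4.1}$$
A *measurement* chooses a tensor $M$ and a number $s\ge0$. It returns $\langle M,T\rangle+s\zeta$, where $\zeta$ is a fresh standard Gaussian. Its *load* is $\|M\|_F^2/(\|M\|_F^2+\beta^2s^2)$, with $0/0=0$.

**Lemma 3.** *There are $c_\lambda>0$ and $n_\lambda$, depending only on $p\ge3$ and $\lambda$, with the following property. Let $n\ge n_\lambda$ and $K\le\exp(n^{1/3})$. Suppose that an adaptive procedure makes at most $K$ measurements, of total load at most $c_\lambda n^p$, and lists at most $K$ unit vectors. Then the list contains a vector $x$ with $|\langle u,x\rangle|\ge1/10$ with probability at most $1/25$.*

*Proof.* Constants in this proof may depend on $\lambda$. Fix the internal randomness of the procedure, and pad it to exactly $K$ measurements. Write $q=c_\lambda n^p$ and $\phi(u)=u^{\otimes p}$.

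*Step 1: orthogonalization.* After multiplication by $\beta$, measurement $t$ is the inner product of $(M_t,\beta s_te_t)$ with $(\beta\phi(u)+Z,\zeta)$ in $(\mathbb R^n)^{\otimes p}\oplus\mathbb R^K$. Replace any measurement that is linearly dependent on earlier ones by $(0,e_t)$, and apply Gram–Schmidt. Let $m_t$ be the tensor component of the $t$th orthonormal vector. The data are equivalent to
$$y_t=\beta\langle m_t,\phi(u)\rangle+\zeta_t',$$
where $m_t$ is a function of $y_1,\dots,y_{t-1}$, and the $\zeta_t'$ are independent standard Gaussians, independent of $u$.

The operator $P_t=\sum_{i\le t}m_im_i^\top$ is a compression of an orthogonal projector, so $0\preceq P_t\preceq I$. Before normalization, Gram–Schmidt keeps the coordinate $\beta s_te_t$ and does not increase the norm. Thus $\|m_t\|_F^2$ is at most the load of measurement $t$, and
$$\|P_K\|_F^2\le\operatorname{tr}P_K\le q. \tag{4.2}$$

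*Step 2: stopping the signal.* We use a truncated second moment argument, as is customary for spiked tensors [24]. Set
$$\delta=(48\lambda^3)^{-2},\qquad X_t(u)=\langle P_t\phi(u),\phi(u)\rangle,\qquad a_t(u)=\beta\langle m_t,\phi(u)\rangle\mathbf 1_{\{X_t(u)\le\delta\}}.$$
Let $\widetilde{\mathbb P}$ be the model $y_t=a_t(u)+\zeta_t'$. When driven by the same $u$ and $\zeta'$, the two models agree on the event $X_K(u)\le\delta$. It suffices to bound, under $\widetilde{\mathbb P}$, the probability that $X_K(u)>\delta$ or that the list succeeds.

Let $\mathbb Q$ be the law under which the $y_t$ are independent standard Gaussians. The likelihood ratio, its average and the posterior are
$$\mathcal L(u)=\exp\sum_t\big(a_t(u)y_t-\tfrac12a_t(u)^2\big),\qquad\mathcal Z=\int\mathcal L\,d\pi,\qquad d\mu=\mathcal Z^{-1}\mathcal L\,d\pi.$$
The event $\mathcal G=\{\mathcal Z\ge1/100\}$ has $\widetilde{\mathbb P}(\mathcal G^c)=\mathbb E_{\mathbb Q}[\mathcal Z\mathbf 1_{\mathcal G^c}]\le1/100$.

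Given the data, let $u,u'$ be independent draws from $\mu$. Put
$$R=\langle u,u'\rangle,\qquad\Xi=\sum_ta_t(u)a_t(u'),\qquad D=(nR^2/4-\Xi)_+.$$
Write $\mathbf E[\cdot]=\widetilde{\mathbb E}[\mathbf 1_{\mathcal G}\mathbb E_{\mu\otimes\mu}(\cdot)]$, and let $\|\cdot\|_l$ be the associated $L^l$ norm.

For fixed $u,u'$, the product $\mathcal L(u)\mathcal L(u')e^{-\Xi}$ is the likelihood ratio for the drift $a_t(u)+a_t(u')$. Its $\mathbb Q$-expectation is $1$. Since $\sqrt nR$ is $1$-sub-Gaussian under $\pi\otimes\pi$,
$$\mathbf E\,e^{nR^2/4-\Xi}\le100\,\mathbb E_{\pi\otimes\pi}e^{nR^2/4}\le100\sqrt2.$$
Consequently $\|D\|_l\le Cl$ for all $l\ge1$.

*Step 3: the overlap stays small.* For even $l$, let $\Phi=\mathbb E_\mu\phi(u)^{\otimes l}$. Since $P_t$ is determined by the data,
$$\mathbb E_{\mu\otimes\mu}\langle P_t\phi(u),\phi(u')\rangle^l=\langle P_t^{\otimes l}\Phi,\Phi\rangle\le\|\Phi\|_F^2=\mathbb E_{\mu\otimes\mu}R^{pl}.$$
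Because $X_t$ is nondecreasing, $\Xi$ is either zero or equal to $\beta^2\langle P_t\phi(u),\phi(u')\rangle$ for some $t\le K$. Summing over $t$ and using $p\ge3$, we find, for every even $l\ge2n^{1/3}$,
$$\|\Xi\|_l\le K^{1/l}\beta^2\big\||R|^p\big\|_l\le2\lambda^2\big\|n|R|^3\big\|_l. \tag{4.3}$$

We have $nR^2\le4|\Xi|+4D$, and Cauchy–Schwarz gives $|\Xi|\le\lambda^2\delta n$. If $D\le\lambda^2\delta n$, then $|R|\le3\lambda\sqrt\delta$. Otherwise $nR^2\le8D$. In both cases,
$$n|R|^3\le3\lambda\sqrt\delta\;nR^2+8D.$$
Combining these inequalities gives
$$\|nR^2\|_l\le24\lambda^3\sqrt\delta\,\|nR^2\|_l+C\|D\|_l.$$
The first coefficient equals $1/2$. Hence
$$\|nR^2\|_l\le Cl\qquad\text{for even }l\ge2n^{1/3}. \tag{4.4}$$

Now fix an even $l\in[2n^{1/3},4n^{1/3}]$, with $n$ so large that $l\ge p$. By (4.3) and (4.4),
$$\|\Xi\|_l\le Cn^{-1/2}\|nR^2\|_{2l}^{3/2}\le C.$$
Therefore $\|nR^2\|_p\le4\|\Xi\|_l+4\|D\|_p\le C$, that is, $\mathbf ER^{2p}\le Cn^{-p}$.

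*Step 4: conclusion.* The matrix $\mathbb E_\mu\phi(u)\phi(u)^\top$ has squared Frobenius norm $\mathbb E_{\mu\otimes\mu}R^{2p}$. By (4.2),
$$\widetilde{\mathbb E}[\mathbf 1_{\mathcal G}X_K(u)]\le\sqrt q\,(\mathbf ER^{2p})^{1/2}\le C\sqrt{c_\lambda}.$$
For small $c_\lambda$, it follows that $\widetilde{\mathbb P}(\mathcal G,\ X_K(u)>\delta)\le1/100$. In the same way, every listed vector satisfies
$$\widetilde{\mathbb E}[\mathbf 1_{\mathcal G}\langle u,x\rangle^{2l}]\le(\mathbf ER^{2l})^{1/2}\le(Cl/n)^{l/2}.$$
The list thus succeeds on $\mathcal G$ with probability at most $K10^{2l}(Cl/n)^{l/2}$, which is below $1/100$ for large $n$. Adding the three probabilities finishes the proof. □

### 4.2. Test functions

The variables are $x\in\mathbb R^n$, with $n\ge3$, and registers $y_1,\dots,y_H\in\mathbb R^{n'}$. Take a complete binary tree of height $H$. Each leaf carries a tensor $T=u^{\otimes p}+W$, with $\|u\|=1$ and $\|W\|\le1$. Each internal node $\nu$ carries a unit vector $w_\nu\in\mathbb R^{n'}$, called its key. The construction is arranged so that finding the spike of one leaf exposes a key, and moving along that key replaces the leaf by the next one.

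Fix three nondecreasing functions on $\mathbb R$.

- A smooth step $\psi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
- A smooth $\chi$, equal to $0$ on $(-\infty,-3]$ and to a constant $t_0$ on $[2,\infty)$, with $\chi'\ge2$ on $[-2,1]$.
- A $C^{p+1}$ function $\Lambda$, with $\Lambda(s)=(s-4)_+^{p+2}$ for $s\le5$ and $\Lambda'\ge1$ on $[5,\infty)$. On $[8,\infty)$, its derivative equals a sufficiently large constant.

For a leaf $\nu$ with tensor $T$, and for $t\in[0,t_0]$, define
$$h_T(x)=\big(1-\psi(\|x\|^2/9)\big)T[x]^p,\qquad\Gamma_\nu=\psi(2h_T),\qquad F_\nu[t]=-C_0-h_T-t\,\Gamma_\nu,$$
where $C_0=2\cdot18^{p/2}\ge|h_T|$. We call $\Gamma_\nu$ the gate. Set
$$D_0=2C_0+t_0,\qquad R_i=(3/2)^i,\qquad D_i=2D_{i-1}+4R_i+2,$$
so that $D_i\le C2^i$. Define $\Pi_i$ by
$$\Pi_i(0)=0,\qquad\Pi_i'(z)=2\psi(z+1)\big(1-\psi(z-2R_i+1)\big).$$
Then $\Pi_i$ vanishes for $z\le0$, has slope $2$ on $[1,2R_i]$, and is at most $4R_i+2$.

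Let $\omega(y)=\sqrt{1+\|y\|^2}$. For a node $\nu$ of height $i$, with left child $\nu_0$ and right child $\nu_1$, set
$$z_\nu=2\langle w_\nu,y_i\rangle-\omega(y_i),\qquad s_\nu=\psi(z_\nu/R_i),\qquad\Gamma_\nu=s_\nu\Gamma_{\nu_1},$$
$$F_\nu[t]=(1-s_\nu)\,F_{\nu_0}[\chi(z_\nu)]+s_\nu\big(F_{\nu_1}[t]-D_{i-1}\big)-\Pi_i(z_\nu). \tag{4.5}$$
By induction, $F_\nu[t]=F_\nu[0]-t\Gamma_\nu$ and $-D_i\le F_\nu[t]\le0$. The test function is
$$F=F_{\rm root}[0]+\Lambda(\|x\|^2)+\sum_{i=1}^H\omega(y_i).$$

**Lemma 4.** *We have $F(0)-\inf F\le C2^H$. The derivatives of $F$ of orders $2,\dots,p+1$ are bounded by a constant $L_0\ge1$ that depends only on $p$.*

*Proof.* The first claim holds because $\Lambda(\|x\|^2)$ and $\omega$ are minimized at the origin.

Fix a unit direction $v$, with register components $v_i$, and let $\partial$ denote differentiation along $v$. Let $M_j(i)$ be the supremum of $|\partial^jF_\nu[t]|$ over all points, all nodes of height $i$, and all $t$ equal to $0$ or to one of the functions $\chi(z_{\nu'})$.

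Homogeneity of the Euclidean norm gives $|\partial^j\omega(y_i)|\le C\omega(y_i)^{1-j}\|v_i\|^j$ for $1\le j\le p+1$. It follows that $M_j(0)\le C$ and $|\partial^j\Pi_i(z_\nu)|\le C\|v_i\|^j$. Where $s_\nu$ varies, we have $\omega(y_i)\ge z_\nu\ge R_i$, so $|\partial^js_\nu|\le CR_i^{-j}$.

The first two terms of (4.5) form a convex combination. The Leibniz rule therefore gives
$$M_j(i)\le M_j(i-1)+C\|v_i\|^j+C2^iR_i^{-j}+C\sum_{l=1}^{j-1}R_i^{-l}M_{j-l}(i-1).$$
For $j=1$, this yields $M_1(i)\le C(4/3)^i$. For $M(i)=\max_{2\le j\le p+1}M_j(i)$, it then yields
$$M(i)\le\big(1+C(2/3)^i\big)M(i-1)+C\|v_i\|^2+C(8/9)^i.$$
Since $\sum_i\|v_i\|^2\le1$, we get $M(H)\le C$. The remaining terms of $F$ contribute at most $C+C\sum_i\|v_i\|^2$. Polarization completes the proof. □

Let $\rho>0$ be a small constant, and put $\eta=L_0\rho^p$. Call a point *acceptable* for a function if it satisfies (1.2) with $(\eta,\rho)$ in place of $(\epsilon,r)$. Acceptability is preserved when some of the variables are frozen.

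**Lemma 5.** *Suppose that $\rho$ is sufficiently small and that $\|W\|\le\eta$ at every leaf. Then $\Gamma_{\rm root}=1$ at every acceptable point of $F$.*

*Proof.* We prove by induction on the height $i$ of $\nu$ that, for every constant $t\in[0,t_0]$, each acceptable point of
$$\Phi_{\nu,t}=F_\nu[t]+\Lambda(\|x\|^2)+\sum_{l\le i}\omega(y_l)$$
has $\Gamma_\nu=1$.

*Leaves.* Suppose that $x$ is acceptable and $h_T(x)<1$. The large slope of $\Lambda$ forces $\|x\|^2<8$. Put $a=\langle u,x\rangle$ and $\mu=2\Lambda'(\|x\|^2)$. The gradient condition reads
$$\|\mu x-b\,a^{p-1}u\|\le C\eta,\qquad b=p\big(1+2t\psi'(2h_T)\big)\in[p,C].$$
If $\|x\|\le2$, then $\mu=0$. If $\|x\|>2$, then $a^p\le1+C\eta$ shows that
$$\langle x,a^{p-1}u\rangle\le0.6\,\|x\|\,|a|^{p-1},$$
so the two vectors in the gradient condition cannot cancel. In both cases,
$$\mu\le C\eta,\qquad|a|\le C\rho^{p/(p-1)},\qquad(\|x\|^2-4)_+^{p+1}\le C\eta. \tag{4.6}$$

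Choose a unit $v$ with $\langle u,v\rangle=1/2$, and with $v\perp x$ if $\|x\|\ge1$. This is possible because $a$ is small and $n\ge3$. On the segment from $x$ to $x+\rho v$, the cutoff in $h_T$ equals $1$ and the gate equals $0$.

Along this segment, the term $\Lambda$ increases by at most $C\rho^2(\eta+\rho^{2p+2})$, and the term containing $W$ changes by at most $C\eta\rho$. Since $|a|=o(\rho)$,
$$\Phi_{\nu,t}(x+\rho v)-\Phi_{\nu,t}(x)\le a^p-(a+\rho/2)^p+C\rho^{p+1}\le-\tfrac12(\rho/2)^p<-\eta\rho$$
for small $\rho$. This contradicts acceptability. Hence $h_T(x)\ge1$ and $\Gamma_\nu=1$.

*Internal nodes.* Write $z=z_\nu$ and $y=y_i$. If $z\ge2R_i$, then $s_\nu=1$, and freezing $y$ leaves $\Phi_{\nu_1,t}$ up to a constant. By induction, $\Gamma_\nu=\Gamma_{\nu_1}=1$.

It remains to exclude $z<2R_i$. We have $\nabla_y\Phi_{\nu,t}=(1+b)\nabla\omega(y)-2b\,w_\nu$, where now
$$b=(1-s_\nu)\chi'(z)\Gamma_{\nu_0}+\frac{\psi'(z/R_i)}{R_i}\big(F_{\nu_0}[\chi(z)]-F_{\nu_1}[t]+D_{i-1}\big)+\Pi_i'(z).$$
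All three terms are nonnegative.

If $1\le z<2R_i$, the last term gives $b\ge2$. If $-2\le z<1$, then $s_\nu=0$, and freezing $y$ leaves $\Phi_{\nu_0,\chi(z)}$ up to a constant. By induction $\Gamma_{\nu_0}=1$, so again $b\ge2$. In either case $\|\nabla_y\Phi_{\nu,t}\|\ge2b-(1+b)\ge1$.

If $z<-2$, then $\|y\|>1/3$, and
$$\langle\nabla_y\Phi_{\nu,t},y\rangle=\frac{\|y\|^2}{\omega(y)}+b\Big(-z-\frac1{\omega(y)}\Big)\ge\frac{\|y\|^2}{\omega(y)}.$$
Thus the gradient has norm at least $1/4$. All these cases are impossible once $\eta<1/4$. □

### 4.3. Proof of Theorem 2

*The instance.* Draw the tensors independently from (4.1), and the keys independently and uniformly from $\{\pm1/\sqrt{n'}\}^{n'}$. A standard net bound gives $\mathbb P(\|Z\|>C\sqrt n)\le e^{-n}$. Fix $\lambda$ so large that $\mathbb P(\|W\|>\eta)\le e^{-n}$ for $W=Z/\beta$.

Let $N_0=2^H\ge2$ be a power of two comparable to a small constant times $N$. Set
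$$Q=N_0k^p(1+\sigma_k^2/\epsilon^2)+1,\qquad n'=\lceil8\log(100N_0Q)\rceil,\qquad n=k-Hn'.$$
The condition $k\ge C\ell^3$ ensures that $n\ge\max\{k/2,n_\lambda\}$ and $N_0e^{-n}\le1/100$.

Regard $F$ as a function of the first $k$ coordinates of $X\in\mathbb R^d$, and put
$$f(X)=\frac{\epsilon r}{\eta\rho}\,F(\rho X/r).$$
If all $\|W\|\le\eta$, then Lemma 4 gives Assumption 1, and $\epsilon$-minimizers of $f$ correspond to acceptable points of $F$.

Add independent $\mathcal N(0,\sigma_k^2/k)$ noise to each of the first $k$ partial derivatives. Assumption 2 holds because the $\sigma_i$ are nonincreasing. In the units of $F$, the noise variance per coordinate is $s^2=\eta^2\sigma_k^2/(\epsilon^2k)$.

Let $q=c_1k^p$, with $c_1\le1$ a small constant. We may assume that the algorithm has weight at most $q(N_0-1)/2$ on every transcript. Treating its output as a final query, it makes at most $Q$ queries.

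*Truncated functions.* Number the leaves from left to right. Let $\nu(j)$ be the lowest common ancestor of leaves $j$ and $j+1$. Obtain $F^{(j)}$ from $F$ by setting the gate of leaf $j$ to zero, and by setting $s_{\nu(l)}$ and the $\Pi$-term of $\nu(l)$ to zero for every $l\ge j$.

Then $F=F^{(j)}$ near every point at which
$$h_{T_j}(x)<\tfrac12\quad\text{and}\quad z_{\nu(l)}<0\ \text{ for all }l\ge j. \tag{4.7}$$
In $F^{(j)}$, all gates on the path from leaf $j$ to the root vanish. Hence
$$F^{(j)}=E^{(j)}(x,y)-\alpha^{(j)}(y)\,h_{T_j}(x), \tag{4.8}$$
where $E^{(j)}$ and $\alpha^{(j)}$ depend only on the tensors $T_l$ and keys $w_{\nu(l)}$ with $l<j$. The factor $\alpha^{(j)}$ is the product of the $s_\nu$ at the right turns on the path from the root. Thus $|\alpha^{(j)}|\le1$ and $\|\nabla\alpha^{(j)}\|\le C\sum_iR_i^{-1}\le C$.

*A simulated oracle.* Start in phase $j=1$. If a query has $h_{T_j}(x)<1/2$, answer it using $F^{(j)}$. Otherwise end phase $j$ and present the same query to phase $j+1$. Stop on reaching phase $N_0$.

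A query issued during a phase $j\le l$ does not depend on $w_{\nu(l)}$. The inequality $z_{\nu(l)}\ge0$ requires correlation greater than $1/2$ with that key. By Hoeffding's inequality, this has probability at most $e^{-n'/8}$. Hence, outside an event of probability $QN_0e^{-n'/8}\le1/100$, no such coincidence occurs.

Outside that event, (4.7) shows that the real and simulated runs agree until the simulation stops. If phase $N_0$ is never reached, the output has $z_{\nu(N_0-1)}<0$, and therefore $\Gamma_{\rm root}=0$. By Lemma 5, it is not acceptable when all $\|W\|\le\eta$.

*Each phase is expensive.* Call a phase *short* if it ends after answering queries of total weight at most $q$. Condition on the history up to the start of phase $j$, and on all earlier tensors and keys. The tensor $T_j$ still has law (4.1).

By (4.8), a value call is one measurement of $T_j$, of load at most $1$. A gradient call consists of $k$ measurements with $\|M\|_F\le C$ and noise variance $s^2$. Since $\beta^2s^2\ge c\sigma_k^2/\epsilon^2$, their total load is at most $C\gamma_k$.

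Run the algorithm against $F^{(j)}$, ignoring the test that ends the phase, for as long as the weight stays at most $q$. List the directions of the nonzero $x$-components of all queries presented, including the first unanswered one. The numbers of measurements and of listed vectors are at most $k^{p+1}(1+\sigma_k^2/\epsilon^2)+1\le\exp(n^{1/3})$. For small $c_1$, the total load is at most $c_\lambda n^p$.

If the phase is short, one of these queries has $h_{T_j}(x)\ge1/2$. If also $\|W_j\|\le\eta$, then $\|x\|^2\le18$ and $\langle u_j,x\rangle^p\ge1/4$. This implies $|\langle u_j,x/\|x\|\rangle|\ge1/10$. By Lemma 3, the phase is short with probability at most $1/25+e^{-n}\le1/20$.

To reach phase $N_0$, at least half of the first $N_0-1$ phases must be short. By Markov's inequality, this has probability at most $1/10$. Conditional on all $\|W_j\|\le\eta$, the algorithm therefore succeeds with probability at most $0.11/0.99<1/8$. Some fixed admissible instance attains this bound. □

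**Remark 2.** For $p=3$, Theorem 2 remains true if the output is only required to satisfy $\|\nabla f\|\le\epsilon$ and (1.3). Only the leaf case of Lemma 5 changes. Choose $v$ there with $\langle u,v\rangle=\rho^{0.3}$. By (4.6), the second derivative along $v$ is $O(\rho^{2.1})$. The $\Lambda$-term is locally even along $v$, so the third derivative is $-6\rho^{0.9}+O(\rho^3)$. For small $\rho$, this violates (1.3).

**Remark 3.** The hard instance has sample losses $f(x,\xi)=f(x)+\langle\xi,x\rangle$, which have Lipschitz gradients, as assumed in [8]. Take $p=3$ and $k=d$, and let $\sigma^2$ be the mini-batch variance. Under the conditions of Theorem 2, a method that uses one exact value and one fresh mini-batch gradient per iteration needs $\Omega(Nd^2\min\{d,1+\sigma^2/\epsilon^2\})$ iterations on (1.1). This includes TSTCG, with any choice of tensor correction.

### 4.4. Analysis of the bounds

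The *minimax cost* is the least budget with which some algorithm succeeds with probability $2/3$ on every instance satisfying Assumptions 1 and 2.

**Corollary 1.** *(Complexity analysis) Suppose that $N\ge C$, $L_1\ge C\epsilon/r$ and $d\ge C\ell^3$. Suppose also that $\sigma_k\ge\sigma_1k^{-b}$ for all $k\le d$ and some fixed $b\ge0$. Then the minimax cost is $\widetilde\Theta(NB)$, with logarithmic factors depending on $p$ and $b$.*

*Proof.* Let $k_0=\lceil C\ell^3\rceil$. Theorem 2 covers all $k\ge k_0$, while $B_k\le k_0^{2b}B_{k_0}$ for $k<k_0$. Theorem 1 gives the upper bound. □

Consider the profiles $\sigma_k^2=\sigma^2k^{1-a}$, with $a\ge1$ fixed, under the conditions of Corollary 1. The case $a=1$ is bounded variance. For $a>1$, the profile corresponds to coordinate variances of order $\sigma^2k^{-a}$.

**Gradients alone.** Setting $\kappa=\infty$ gives the minimax cost
$$\widetilde\Theta\Big(N\big(d^{p-1}+d^{(p-a)_+}\sigma^2/\epsilon^2\big)\Big). \tag{4.9}$$
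For $p=3$ and $\Delta=L=1$, the noise term is $d^2\sigma^2\epsilon^{-10/3}$ under bounded variance. It falls to $\sigma^2\epsilon^{-10/3}$ when $a\ge3$. The latter has the same dependence on $\epsilon$ as the bound of [3] for finding a small gradient.

**Values alone.** Theorem 2 with $k=d$ and $Q_1=0$ gives the lower bound $\Omega(N\kappa d^p)$. Using Step 2 of Algorithm 1 on the whole space attains it up to logarithms.

**Both oracles, $a\le p$.** The quantities $\kappa k^p$ and $k^{p-1}+k^{p-a}\sigma^2/\epsilon^2$ are both nondecreasing in $k$, so $B=B_d$. Up to logarithms, the minimax cost is the smaller of the two pure costs.

**Both oracles, $a>p$.** Take $\kappa=\sigma=\Delta=L=L_1=1$, and let $\epsilon\to0$. Put $k_*=\epsilon^{-2/a}$ and $d=\lceil k_*^{p/(p-1)}\rceil$. Then $B$ is of order $k_*^p$. Up to logarithms, the costs are as follows.

| Oracle | Minimax cost | Case $p=3$, $a=6$, $d\approx\epsilon^{-1/2}$ |
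|---|---|---|
| Stochastic gradients | $Nk_*^{\,a}$ | $\epsilon^{-10/3}$ |
| Function values | $Nk_*^{\,p^2/(p-1)}$ | $\epsilon^{-17/6}$ |
| Both | $Nk_*^{\,p}$ | $\epsilon^{-7/3}$ |

For every $a>p$, the last row is polynomially smaller than each of the other two.

## 5. Conclusions

Under the conditions of Corollary 1, formula (1.4) determines, up to logarithms, the oracle cost of high-order local minimization from function values and stochastic gradients. Under bounded variance alone, tensor information is expensive, and combining the two oracles does not make it cheaper. When the coordinate variances decay faster than $k^{-p}$, the combination can help by a polynomial factor. Function values should then be spent on the noisy subspace, and gradients on every tensor entry with at least one quiet direction.

Several questions remain. Our algorithm uses exponential-size nets and global minimization of a polynomial model, so the cost achievable in polynomial time is not determined. A decaying noise profile is assumed known, together with its basis. The bounds need not match when the noise is concentrated in fewer than about $\ell^3$ directions. Finally, evaluating one sample at several points gives a stronger oracle, to which the noise-dependent part of our lower bound does not apply.
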